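# A Period-Two Theorem for Symmetric Splittings of Possibly Unsolvable Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For any feasible quadratic program with $n$ variables and $m$ linear inequalities, convex or not and solvable or not, and any matrix splitting whose implicit part is symmetric positive definite, the iterates $x^k$ and $x^{k+2}$ have the same active set for all but $N(n,m)$ values of $k$. The bound does not depend on the data, the step size or the starting point. If the splitting is also regular, then either the iterates converge linearly to a stationary point, or their normalized differences converge linearly to a direction of unboundedness. The active sets of alternating projections and of Dykstra's method for two polyhedra, disjoint or not, change a number of times bounded by the dimensions alone. The same holds for the Gauss-Seidel method with two positive definite diagonal blocks, and it fails with three. The proof gives no explicit value for $N$, which must grow at least exponentially.

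**Keywords** matrix splitting; active sets; unsolvable linear complementarity problems; error bounds

Error bounds are the usual route to convergence rates for problems with linear constraints. Descendants of Hoffman's bound [6] show, for instance, that regular splitting methods for the symmetric linear complementarity problem [12, 18] converge linearly when the associated quadratic is bounded below [11]. Mangasarian [13] showed that error bounds keep a meaning when there is no solution, and suggested that rates might also be found for unsolvable complementarity problems. A symmetric system of equations $Mx+q=0$ shows what can be hoped for. If $B$ is symmetric positive definite, the iteration $x^{k+1}=x^k-B^{-1}(Mx^k+q)$ gives, for $k\ge1$,

$$x^k=\bar x+kv+\sum_j\lambda_j^kv_j \tag{1}$$

with real $\lambda_j$. This holds whether or not the system is solvable, and every rate can be read from it. With inequalities present, such a formula lasts only as long as the pattern of active constraints does. How often can that pattern break?

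We study this question for the problem

$$\min_x\ \tfrac12x^TMx+u(x). \tag{2}$$

Here $M$ is any symmetric $n\times n$ matrix. The function $u$ is a maximum of at most $m$ affine functions on a nonempty polyhedron $X=\{x\mid Ax\le b\}$ with at most $m$ inequalities, and is $+\infty$ elsewhere. A single affine function $q^Tx$ gives a quadratic program. If moreover $X$ is the nonnegative orthant, the stationary points are the solutions of the linear complementarity problem. The active set $\mathcal A(x)$ lists the tight inequalities and the affine functions that attain the maximum. The symmetric splitting method is

$$x^{k+1}=\arg\min_x\left\{(Mx^k)^Tx+u(x)+\tfrac12(x-x^k)^TB(x-x^k)\right\},\qquad x^0\in X, \tag{3}$$

where $B$ is any symmetric positive definite matrix. It includes the projected Jacobi method, and the projected and proximal gradient methods with any constant step size. We shall prove that

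$$\mathcal A(x^{k+2})=\mathcal A(x^k)\quad\text{for all but } N(n,m)\text{ values of }k. \tag{4}$$

No condition constant enters (4), and nothing is assumed about convexity, solvability, nondegeneracy or convergence.

Classical identification theorems [2] require convergence to a nondegenerate point. For unsolvable problems, Kohlberg [7] found invariant half-lines of nonexpansive piecewise affine maps, and Applegate et al. [1] proved identification under nondegeneracy for a primal-dual method on infeasible linear programs. Liu, Lu and Ge [10] removed nondegeneracy for that method. In continuous time, Shen [19] bounds the switchings of piecewise affine systems on finite time intervals, Langlois, Onwunta and Darbon [9] exclude accumulation of breakpoints for convex quadratic programs, and [16, 17] prove non-oscillation of gradient flows. Period two, and the two-point energy behind Lemma 1, go back to symmetric threshold and analog networks [5, 14]. Those results concern limit cycles, and give neither the active sets along an orbit of (3) nor a bound like (4). We also borrow Łojasiewicz's length argument and the comparison of an energy with a power of the distance, as used in [8].

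The plan is to subtract from the even and the odd iterates their best approximations by exponential polynomials. The remainder, divided by a test weight, has an almost monotone energy that satisfies an error bound. A nonzero remainder must then grow definitely faster or definitely slower than each test weight, and this turns out to be impossible.

Throughout, $|\cdot|$ is the Euclidean norm. After a linear change of variables $B=I$, and with $L:=I-M$ the iteration reads

$$Lx^k-x^{k+1}\in\partial u(x^{k+1}). \tag{5}$$

For an active set $\mathcal I$, let $F_{\mathcal I}=\{x\in X\mid\mathcal A(x)\supseteq\mathcal I\}$, and let $\partial_{\mathcal I}$ be the common value of $\partial u(x)$ at points with $\mathcal A(x)=\mathcal I$. On $F_{\mathcal I}$ the function $u$ is affine and $\partial_{\mathcal I}\subseteq\partial u$. A *cell* is a nonempty polyhedron

$$Q=Q_{\mathcal{IJ}}:=\{(x,y)\mid x\in F_{\mathcal I},\ y\in F_{\mathcal J},\ Lx-y\in\partial_{\mathcal J}\}.$$

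The numbers of cells and of their faces are bounded in terms of $n$ and $m$. On a cell $y$ is determined by $x$, and by convexity it is an affine function of $x$. The function

$$\chi_Q(x,y):=(Lx-y)^Tz-u(z)-u(x),\qquad z\in F_{\mathcal J},$$

is affine on $Q$ and does not depend on $z$.

**Lemma 1** ***(Two-step inequality)*** *If $(x,y)\in Q=Q_{\mathcal{IJ}}$ and $(y',x')\in Q'=Q_{\mathcal{JK}}$, then*

$$\chi_Q(x,y)-\chi_{Q'}(y',x')\le x^Tx'-y^Ty'. \tag{6}$$

**Proof** Take $z=y'$ in $\chi_Q$. The subgradient inequality gives $\chi_{Q'}(y',x')\ge(Ly'-x')^Tx-u(x)-u(y')$. Subtract, and use the symmetry of $L$. $\square$

Uniformity will come from a compactness argument, carried out in an ultrapower of the reals over a nonprincipal ultrafilter on the natural numbers [4]. A sequence of instances of (3) with the same $n,m$ defines one instance with hyperreal data and hypernatural indices. We use transfer, which allows calculus, sums, maxima and induction on hyperreal intervals. We also use countable saturation: countably many internal sets with the finite intersection property have a common point. Ordinary real numbers are called *standard*, and $c,C$ denote positive standard constants.

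Fix such an instance and any sequence of indices $k_1<k_2<\cdots$, and let $\Omega=\bigcup_i[k_1,k_i]$. A property holds *eventually*, or for *late* $t$, if it holds on $\Omega$ beyond some $k_i$. It holds *cofinally* if its negation does not hold eventually. We write $f=O(g)$, respectively $f=o(g)$, if $|f|\le C|g|$ eventually for some, respectively every, standard $C>0$. The symbols $\to,\sim,\asymp$ are understood accordingly. In particular an infinitesimal constant tends to $0$.

We shift the origin of time by an integer so that eventually either $t>0$ and $2t\in\Omega$, or $t<0$ and $t/2\in\Omega$. If no origin $k_i$ gives the first case, then for each $i$ there is a $j(i)$ with $2k_{j(i)}-k_i$ beyond $\Omega$. Saturation then provides an integer beyond $\Omega$ that exceeds none of these numbers, and it gives the second case. In both cases $|t|\to\infty$. Put

$$\tau=\operatorname{sgn}(t)\log|t|,\qquad D=\frac{d}{d\tau}=|t|\frac d{dt}.$$

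Standard shifts of $\tau$ take late times to late times. Hence every hyperreal $\nu$ satisfies $\nu t\to0$ or $|\nu t|\to\infty$.

A *monomial* is a function $\omega=a|t|^de^{\nu t}$ with $a>0$ and $\nu$ hyperreal and $d$ standard. Its *exponent* is $\nu(\omega)=\nu$. It is *flat* if $d=0$ and $\nu t\to0$, and then $\omega\sim a$. Otherwise $D\log\omega$ eventually has one sign and modulus at least $c$. A function is *negligible* if it is $O(a|t|^d)$, where $d\neq0$ and $a|t|^d\to0$. We write

$$\langle\nu\rangle:=e^{|\nu|}\max\{1,|\nu t|\},$$

which is eventually a monomial of exponent $0$. An *exponential polynomial* is a linear combination of a standard number of functions $t^de^{\nu t}$, with standard integers $d\ge0$.

**Lemma 2** ***(Asymptotics of exponential polynomials)***

*(a) If $\omega$ is a nonflat monomial, then $\sum\omega(k)/|k|\le C\max\omega(k)$ over any late interval of integers. If also $\omega=O(1)$, then $\langle\nu(\omega)\rangle^p\omega$ is negligible for every standard $p$. Thus a nonflat monomial tends to $0$ or $\infty$.*

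*(b) A nonzero exponential polynomial eventually equals $\pm\omega(1+\epsilon)$, where $\omega$ is a monomial, called its order, and $\epsilon,D\epsilon,D^2\epsilon$ are negligible.*

**Proof** (a) Consecutive values of $\omega$ differ by a factor of at least $1+c/|k|$, so the sum is dominated by a telescoping one. Let $\omega=O(1)$. If $|\nu t|\to\infty$, moving $t$ by $|t|/2$ in the proper direction multiplies $\omega$ by at least $ce^{|\nu t|/2}$. Hence $\omega=O(e^{-|\nu t|/2})$ and $\langle\nu\rangle^p\omega=O(1/|\nu t|)$. Otherwise $\omega\sim a|t|^d$ with $d\ne0$. Standard shifts of $\tau$ multiply this by arbitrarily large standard factors, so $\omega\to0$.

(b) List the exponents with multiplicity, and group them into *clusters* by the relation $(\nu-\nu')t\to0$. For a cluster $\nu_0,\nu_1,\ldots$, in any order, the divided differences of $\nu\mapsto e^{\nu t}$ form a basis of the corresponding space. By the Hermite-Genocchi formula they are

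$$t^d\int_{s_i\ge0,\ s_0+\cdots+s_d=1}e^{t\sum s_i\nu_i}\,ds=\frac{t^de^{\nu_0t}}{d!}(1+\epsilon),$$

where $\epsilon,D\epsilon,D^2\epsilon=O(\max_i|(\nu_i-\nu_0)t|)$. The orders of distinct basis functions have a nonflat ratio. So one term of any nontrivial combination dominates, and (a) applies to the relative sizes of the others and to their derivatives. $\square$

**Lemma 3** ***(Best approximation)*** *Let $\mathcal E$ be the space of exponential polynomials belonging to a finite list of exponents with multiplicity. For every internal scalar sequence $y^k$, defined for the $k$ of one parity, there is an $e\in\mathcal E$ such that $y^k-e(k)$ is not asymptotic to any nonzero member of $\mathcal E$.*

**Proof** First we show that for hyperreals $a_1,a_2,\ldots$ there is an $a$ such that $a_i-a$ is not asymptotic to a nonzero constant. Suppose not. Then $a_i-a_j\sim b_j\neq0$ as $i\to\infty$, for each $j$. Each interval $[a_j-2|b_j|,a_j+2|b_j|]$ contains almost all $a_i$, so by saturation these intervals have a common point $a$. Now $a_i-a\sim b\ne0$ implies $b_j=o(b)$, which contradicts $|a_j-a|\le2|b_j|$.

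Enumerate the basis of Lemma 2(b) as $f_1,\ldots,f_r$, cluster by cluster, and let $\nu_l$ be the exponent introduced by $f_l$. Choose a cofinal increasing sequence $t_i$ of the given parity and even integers $p_i\sim|t_i|/(2r)$. Let $\Sigma_i$ be the shift by $p_i$, and put

$$T_{li}y=\Big(\prod_{j<l}(\Sigma_i-e^{\nu_jp_i})\,y\Big)(t_i).$$

This functional annihilates $f_1,\ldots,f_{l-1}$. After conjugation by $e^{\nu_lt}$ and normalization, the coefficients of each factor tend to those of $\Sigma_i$, $-1$ or $\Sigma_i-1$. The last occurs exactly $d$ times, where $f_l\sim t^de^{\nu_lt}/d!$. The normalized functional therefore has bounded coefficients and takes a value $\sim\pm p_i^d$ on $f_l$. Consequently $y=o(f_l)$ implies $T_{li}y=o(T_{li}f_l)$.

For $l=r,\ldots,1$ in turn, choose the coefficient of $f_l$ in $e$ so that $T_{li}(y-e)/T_{li}f_l$ is not asymptotic to a nonzero constant. Later choices do not alter this sequence. Then $y-e$ is not asymptotic to a nonzero multiple of any $f_l$, whereas every nonzero member of $\mathcal E$ is. $\square$

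We return to the iteration. Count each cell twice, once for each parity, and let $Q_k$ be the cell $Q_{\mathcal A(x^k)\mathcal A(x^{k+1})}$ with the parity of $k$. Let $S$ be a face of dimension $d$ of a cell $Q$. The singular value decomposition gives orthonormal coordinates for $x$ and for $y$ in which the affine hull of $S$ is

$$y_j=\sigma_jx_j+p_j\quad(1\le j\le n),\qquad x_j=p_j'\quad(j>d), \tag{7}$$

with $\sigma_j\ge0$, and $\sigma_j=0$ for $j>d$. Define the remaining $p'_j$ by $\chi_Q=\text{const}+\sum_{j\le d}p'_jx_j$ on $S$.

Let $\mathcal E$ belong to the list consisting of $0,0$ and the logarithms of all positive $\sigma_j$ of all faces. Lemma 3, applied to each coordinate of the even and of the odd iterates, gives $e^0,e^1\in\mathcal E^n$. Put

$$w^k:=x^k-e^{k\bmod2}(k).$$

Our goal is to show that $w^k=0$ eventually. *Through Lemma 8 we assume the contrary.*

Let $\mu$ be a monomial, and let a subscript $+$ denote evaluation at $t+1$. For a cell $Q$ of parity $i$ write $e=e^i$ and $e'=e^{1-i}$. Let $Q(t)$ be the set of $Z=(U,V)$ for which $(x,y)=(e+\mu U,\ e'_++\mu_+V)$ lies in $Q$, and define

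$$\Phi_Q(Z,t)=\tfrac12(|V|^2-|U|^2)+\frac{\chi_Q(x,y)-x^Te_++y^Te'+\tfrac12(e^Te_+-e'^Te'_+)}{\mu\mu_+}. \tag{8}$$

Substitution in (6) shows that, for $(U,V)\in Q_k(t)$ and $(V',U')\in Q_{k+1}(t)$,

$$\Phi_{Q_{k+1}}(V',U',t)-\Phi_{Q_k}(U,V,t)\ge\tfrac12|U'-U|^2-\tfrac12|V'-V|^2. \tag{9}$$

To describe $\Phi_Q$ on a face $S$, take a solution in $\mathcal E$ of

$$\bar y_j(t+1)=\sigma_j\bar x_j(t)+p_j,\qquad\bar x_j(t+1)=\sigma_j\bar y_j(t)+p_j', \tag{10}$$

and write $\bar x_j-e_j=s_j+\tilde s_j$ and $\bar y_j-e'_j=s_j-\tilde s_j$. We call $s_j$ and $\tilde s_j$ the *modes* of $S$. If $\sigma_j>0$, any multiple of $\sigma_j^t$ may be added to $s_j$. Starting a cluster in Lemma 2(b) with $\log\sigma_j$, we remove that component. Then $s_j=0$, or the ratio of its order to $\sigma_j^t$ is nonflat.

For $J\subseteq\{1,\ldots,d\}$ put $P_j=(s_{j+}-\sigma_js_j)/\mu_+$ if $j\in J$, and $P_j=0$ otherwise. Put $\bar U_j=(s_j+\tilde s_j)/\mu$ and $\bar V_j=(s_j-\tilde s_j)/\mu$, with $s_j$ omitted if $j\in J$. Let

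$$\rho_j=\sigma_j\mu/\mu_+,\qquad\bar Z=(\bar U,\bar V_+),\qquad\delta=(\bar U_+-\bar U,\ \bar V_+-\bar V),\qquad(\xi,\zeta)=Z-\bar Z.$$

The hull (7) becomes $\zeta_j=\rho_j\xi_j+P_j$ for $j\le d$, and $\xi_j=\zeta_j=0$ for $j>d$. By (10), $\chi_Q-x^T\bar x_++y^T\bar y$ depends only on $t$ on this hull. So the fraction in (8) equals $U^T(\bar x-e)_+/\mu_+-V^T(\bar y-e')/\mu$ there, up to an exponential polynomial divided by $\mu\mu_+$. Expanding gives

$$\Phi_Q=\frac{\Lambda_{S,J}}{\mu\mu_+}+\tfrac12(|\zeta|^2-|\xi|^2)+P^T\xi+\delta^T\big(Z-\tfrac12\bar Z\big), \tag{11}$$

where the *level* $\Lambda_{S,J}$ is an exponential polynomial that does not depend on $\mu$.

The following finitely many monomials will be called *scales*:

- the orders of the nonzero modes;
- for each pair of distinct levels $\Lambda,\Lambda'$, a monomial $\omega$ with $|t|(\Lambda-\Lambda')=\pm\omega\omega_+(1+\epsilon)$, where $\epsilon$ is as in Lemma 2(b);
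- one constant $\omega>0$ with $w\ne o(\omega)$, which exists by saturation because $w\neq0$ cofinally.

**Lemma 4** ***(Finitely many short-term growth rates)*** *Let $p=n+\dim\mathcal E+3$. There is a finite set $\mathcal N_1$ of hyperreals with the following property. Let $\phi$ be a monomial and $r_k=|(w^k,\phi(k))|$. For late $k$, any $p$ indices in $[k,k+2p]$ include two, $i<j$, such that $r_j\asymp e^{\nu(j-i)}r_i$ for some $\nu\in\mathcal N_1\cup\{\nu(\phi)\}$. The implied constants depend only on $n$ and $p$.*

**Proof** At each of the $p$ indices choose a coordinate of $(w,\phi)$ of largest modulus. If $\phi$ is chosen twice we are done. Otherwise we have $p-1$ nonzero coordinates of $w$. Once the cells $Q_k,\ldots,Q_{k+2p}$ are given, these are linear functions of $p-2$ numbers: the coordinates of $x^k$, the number $1$, and the values at $k$ of a basis of $\mathcal E$. They therefore satisfy one of finitely many nontrivial linear relations. Its two largest terms, with coefficients $a_i,a_j$, differ in modulus by a factor of at most $p$. Let $\mathcal N_1$ consist of all the resulting numbers $(j-i)^{-1}\log|a_i/a_j|$. $\square$

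Let $\mathcal N_0$ consist of $\mathcal N_1$ and the exponents of $\mathcal E$ and of the scales. Put $\mathcal N=\mathcal N_0+\{-D_0,0,D_0\}$, where $D_0\ge2$ is a sufficiently large standard number depending only on $n$ and $p$. If $\omega$ is a scale and $\Gamma\ge0$ is a difference of two members of $\mathcal N$, call $(\omega,\Gamma)$ a *trap* when

$$w=o(\omega\langle\Gamma\rangle^4)\quad\text{and}\quad w\ne o(\omega\langle\Gamma\rangle^{-4}).$$

This requires $\Gamma|t|\to\infty$. If there is no trap, let $\mathcal N_*=\mathcal N$. Otherwise take a trap $(\omega_*,\Gamma_*)$ with the least $\Gamma_*$, and let $\mathcal N_*$ consist of those $\nu\in\mathcal N$ for which $(\nu-\nu(\omega_*))/\Gamma_*$ is infinitesimal. For each scale put

$$\Gamma_\omega=\max_{\nu\in\mathcal N_*}|\nu(\omega)-\nu|,\qquad\gamma_\omega=\langle\Gamma_\omega\rangle.$$

**Lemma 5** ***(Separation of scales)*** *Every scale is either large, meaning $w=o(\omega\gamma_\omega^{-4})$, or small, meaning $w\ne o(\omega\gamma_\omega^4)$.*

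**Proof** Otherwise $(\omega,\Gamma_\omega)$ is a trap. By minimality of $\Gamma_*$ we have $\nu(\omega)\notin\mathcal N_*$. Hence $\Gamma_*$ and $\Gamma_\omega$ are $O(\nu')$, where $\nu'=\nu(\omega/\omega_*)$, and $|\nu't|\to\infty$. The two traps together show that both $\omega/\omega_*$ and its reciprocal are $O(\langle\nu'\rangle^C)$. This contradicts Lemma 2(a). $\square$

Let $\phi_0$ be the largest of the monomials $\omega\gamma_\omega^4$ with $\omega$ small. For a large standard $K$, to be chosen last, put

$$\phi=K\phi_0,\qquad r_k=|(w^k,\phi(k))|.$$

Since $w\ne o(\phi)$, the relation $w=o(\omega)$ for a monomial $\omega$ implies $r=o(\omega)$. The constants below do not depend on $K$, although the time from which an estimate holds may.

The *nodes* are $\phi_0$ and the functions $e^{\nu t}$, $\nu\in\mathcal N$. Among nodes with flat ratios we keep only one. Write $\mu\prec\mu'$ if $\mu'/\mu$ is nonflat and eventually increasing. The nodes with exponents in $\mathcal N_*$ are consecutive in this order. A *weight* is one of them, or $\mu_1^{1-s}\mu_2^s$ for two neighboring ones and a standard $s\in(0,1)$.

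Fix a weight $\mu$, and put

$$W^k=\frac{(w^k,\phi(k))}{\mu(k)},\qquad Z^k=(W^k,W^{k+1}),\qquad R_k=|Z^k|.$$

To accommodate the new coordinate, adjoin to every $Q(t)$ a pair $(U_0,V_0)$ constrained by $V_0=\rho_0U_0$, where $\rho_0=\phi_+\mu/(\phi\mu_+)$. It has no modes and enters only the first term of (8). Then (9) and (11) remain valid, and $Z^k\in Q_k(k)$. Define

$$H_Q(Z,t)=\max_{\tilde Z\in Q(t)}\left\{\Phi_Q(\tilde Z,t)-|\tilde Z-Z|^2\right\}. \tag{12}$$

The objective is strongly concave with modulus $1$. So the maximizer is continuous in $(Z,t)$, and $\nabla H_Q=2(\tilde Z-Z)$ is $6$-Lipschitz in $Z$. Apply (9) at $t=k+1$ to the maximizer for $Z^k$ and to $Z^{k+1}$. This gives

$$H_{Q_{k+1}}(Z^{k+1},t)\ge H_{Q_k}(Z^k,t)+\tfrac18|\nabla H_{Q_k}(Z^k,t)|^2+\tfrac14|W^{k+2}-W^k|^2\qquad(t=k+1). \tag{13}$$

For a scale $\omega$ write $\hat\omega=\omega/\mu$ and $\bar\omega=\hat\omega/\gamma_\omega^3$. Note that $|\nu(\hat\omega)|\le\Gamma_\omega$. Hence, if $\omega$ is large,

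$$R_k=o(\bar\omega(t))\qquad(k\le t\le k+1). \tag{14}$$

For the small scales there is a nonflat monomial $\theta=O(\phi_0/\mu)=O(R_k/K)$ with the following two properties. For every small mode $s$ and $k\le t\le k+2$,

$$s/\mu=O(R_k/K),\qquad D(s/\mu),\ D^2(s/\mu)=O(\theta(k)). \tag{15}$$

For $\Delta=|t|(\Lambda-\Lambda')/(\mu\mu_+)$ with a small scale, and $k\le t\le k+1$,

$$\Delta=v+O(\theta(k)^2),\qquad D\Delta=O(\theta(k)^2), \tag{16}$$

where $v=O(R_k^2/K)$ is a constant. Indeed, a scale with $\hat\omega$ nonflat is served by $\theta=\langle\nu(\hat\omega)\rangle^2\hat\omega$ and $v=0$. One with $\hat\omega\sim a$ flat is served by $a$ times a negligible monomial. We take the largest of these choices.

A face of $Q_k$ is *active* at $t\in[k,k+1]$ if the maximizer in (12) for $Z=Z^k$ is also the maximizer over the hull of that face. Some face is always active. A face is *recurrent* if it is active cofinally, and eventually only such faces are active. From now on $J$ is the set of $j\le d$ with $s_j$ large, and $\Lambda_S=\Lambda_{S,J}$. Call a scale *moderate* if it is large and $\gamma_\omega^2=O(|t|)$. In that case $\hat\omega_+\sim\hat\omega$.

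**Lemma 6** ***(Recurrent faces)*** *For every large $\omega$ we have $\nabla H_{Q_k}(Z^k,t)=o(\bar\omega(t))$ on $[k,k+1]$. Every large mode of a recurrent face is an $s_j$ with $j\le d$. Its order $\omega$ is moderate, $\rho_j\to1$, and*

$$|tP_j|\ge c\hat\omega,\qquad DP_j=O(\gamma_\omega P_j),\qquad(\rho_j-1)R_k=o(P_j). \tag{17}$$

*If the levels of two recurrent faces differ by a large scale, that scale is moderate.*

**Proof** We use the o-minimality of the real exponential field [20, 21]: a subset of the line defined by a first-order formula in $+,\cdot,<,\exp$ has a number of components bounded independently of the parameters. By transfer, a condition of this kind that holds cofinally holds eventually.

Put $H^0_Q=H_Q(0,t)$ and $g_Q=|\nabla H_Q(0,t)|$. Suppose that $Q$ is cofinally followed by $Q'$. For each standard $\epsilon>0$, (13) and (14) give

$$H^0_{Q'}-H^0_Q\ge g_Q^2/16-\epsilon\bar\omega(g_Q+g_{Q'})-11\epsilon^2\bar\omega^2$$

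cofinally, and hence eventually. These transitions form a strongly connected graph. Summing along a closed walk through all of them gives $g_Q=o(\bar\omega)$, and then $H^0_Q-H^0_{Q'}=o(\bar\omega^2)$ for any two of its cells. This proves the first assertion, and shows that the maximizer $\tilde Z$ is $o(\bar\omega)$.

Consider a recurrent face at the times when it is active. For $j>d$ the $j$th pair of $\tilde Z$ is $((s_j+\tilde s_j)/\mu,\ (s_j-\tilde s_j)_+/\mu_+)$, so neither mode is large. For $j\le d$ put

$$P=(s_{j+}-\sigma_js_j)/\mu_+,\qquad\tilde P=(\tilde s_{j+}+\sigma_j\tilde s_j)/\mu_+.$$

Membership in the hull gives $\tilde V_j-\rho_j\tilde U_j=P-\tilde P$. Stationarity gives

$$P+\tilde P=\tilde U_j-\rho_j\tilde V_j+2(\tilde U_j-U_j)+2\rho_j(\tilde V_j-V_j),\qquad(U,V)=Z^k.$$

Thus $P$ and $\tilde P$ are $o((1+\rho_j)\bar\omega)$ for every large $\omega$. If $\tilde s_j$ had such an order $\omega$, then $|\tilde P|\ge c(1+\rho_j)\hat\omega/\gamma_\omega$, a contradiction.

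Let $s_j$ have a large order $\omega$. Then $P=(\rho'-\rho_j)s_j/\mu$, where $\rho'=(s_j/\mu)_+/(s_j/\mu)\ge c/\gamma_\omega$. If $\sigma_j>0$, our choice of $s_j$ gives

$$|\log(\rho'/\rho_j)|\asymp\max\{1/|t|,\ |\nu(\omega)-\log\sigma_j|\}.$$

Whether or not $\sigma_j>0$, it follows that $|\rho'-\rho_j|\ge c(1+\rho_j)/(\gamma_\omega|t|)$. Since also $|\rho'-\rho_j|=o((1+\rho_j)\gamma_\omega^{-3})$, the scale $\omega$ is moderate. Hence $\rho'-1=O(\gamma_\omega/|t|)$ and $\rho_j\to1$. The last display now shows that $P/\hat\omega$ is comparable to a monomial of exponent $0$ that is at least $1/|t|$. Lemma 2(b), applied to $\mu_+P$, and (14) give (17).

Finally, by (11), $\Lambda_S/(\mu\mu_+)-H^0_Q=o(\bar\omega^2)$ when $S$ is active, and hence eventually. For the large scale of a difference of two levels this yields $\hat\omega\hat\omega_+/|t|=o(\bar\omega^2)$, so it is moderate. $\square$

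Next we diagonalize (12) on a recurrent face $S$. For $0\le j\le d$ put $\vartheta_j=\arctan\rho_j$ and $\pi_j=P_j\cos\vartheta_j$. Replace the pair $(\xi_j,\zeta_j)$ by a tangential and a normal coordinate,

$$\xi_j\cos\vartheta_j+\zeta_j\sin\vartheta_j\quad\text{and}\quad-\xi_j\sin\vartheta_j+\zeta_j\cos\vartheta_j-\pi_j.$$

For $j>d$ both $\xi_j$ and $\zeta_j$ count as normal. Call all these coordinates $z_i$. When $S$ is active, maximization in (11) and (12) gives

$$|t|\Big(H_Q-\frac{\Lambda_S}{\mu\mu_+}\Big)=\sum_i\left(\tfrac12\alpha_iz_i^2+\beta_iz_i\right)+\Xi. \tag{18}$$

A normal coordinate has $\alpha=-2|t|$ and $\beta=0$. A tangential one has

$$\alpha=\frac{-2|t|\cos2\vartheta_j}{2+\cos2\vartheta_j},\qquad\beta=2|t|\,\frac{\delta_j^T(\cos\vartheta_j,\sin\vartheta_j)+\pi_j(1+\sin2\vartheta_j)}{2+\cos2\vartheta_j},$$

where $\delta_j$ is the $j$th pair of $\delta$. The function $\Xi/|t|$ is $\frac12\delta^T\bar Z$ plus a quadratic form in $(\pi,\delta)$. The coefficients of this form and their derivatives $D$ are bounded, because $D\vartheta_j=O(1/|t|)$, and $\rho_j\to1$ whenever $\pi_j\ne0$.

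Let $\mu_j$ denote $\sigma_j^t$, or $\phi$ if $j=0$. A tangential coordinate is *resonant* if $\mu_j/\mu$ is flat. For $\rho_j>0$ we have

$$-\cos2\vartheta_j=\tanh\log\rho_j,\qquad\log\rho_j=\nu+d'\log(1+1/t),$$

where $\nu$ and $d'$ are the exponent and degree of $\mu_j/\mu$. Treating the cases $\nu t\to0$ and $|\nu t|\to\infty$ separately, we obtain three facts:

- For a resonant coordinate, $\alpha$ and $D\alpha$ are negligible.
- For every other coordinate, $|\alpha|\ge c$, $D\alpha=O(\alpha)$ and $D\alpha=o(\alpha^2)$.
- For a nonresonant tangential coordinate, $\alpha$ has the sign of $\ell_j=D\log(\mu_j/\mu)$, and $|\alpha|\asymp\min\{|\ell_j|,|t|\}$ with absolute constants. Here $\ell_j=-\infty$ if $\rho_j=0$.

Let $\eta\ge1/|t|$ be a nonflat negligible monomial that dominates the resonant $\alpha$ and $D\alpha$. Put $h_k=1/|k|$ and $\Theta_k=\eta(k)R_k^2+\theta(k)R_k$, so that $\Theta_k=O(R_k^2/K)$.

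**Lemma 7** ***(Energy and its error bound)*** *There are numbers $E_k$ and $g_k\ge|k|\,|W^{k+2}-W^k|$, and finitely many constants $v_i=O(R_k^2/K)$, such that eventually*

$$E_{k+1}-E_k\ge h_k\left(g_k^2/160-C\Theta_k\right), \tag{19}$$

$$\min_i|E_k-v_i|\le C(g_k^2+\Theta_k), \tag{20}$$

$$|E_k|\le C(R_k+h_kg_k)g_k+CR_k^2/K. \tag{21}$$

*Also $R_k+h_kg_k=o(\bar\omega)$ for every moderate $\omega$. Each late step is fast or slow. At a fast step, $g_k\ge c\hat\omega(k)$ for some moderate $\omega$. At a slow step there is a face with $J=\emptyset$ in whose coordinates $Z^k$ satisfies*

$$E_k=\tfrac12\sum_i\alpha_iz_i^2+O(R_k^2/K),\qquad|\alpha_iz_i|\le g_k+O(\theta). \tag{22}$$

**Proof** On $[k,k+1]$ let $G(t)=|t|\nabla H_{Q_k}(Z^k,t)$. For every recurrent $S$, active or not, let $E_S(t)$ be the left side of (18) with $H_Q=H_{Q_k}(Z^k,t)$. Put

$$g_k=\max_{[k,k+1]}|G|+|k|\,|W^{k+2}-W^k|.$$

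The bound on $R_k+h_kg_k$ follows from (14) and Lemma 6. We drop the index $k$ where possible.

On an active face the components of $G$ are $G_i=\alpha_iz_i+\beta_i$. By (15), $t\delta$ and $D(t\delta)$ are $O(\theta)$. Hence $\beta_i,D\beta_i=O(\theta)$, except for the tangential coordinates with $j\in J$. For those, (17) gives

$$G_i\sim\beta_i\asymp tP_j,\qquad R\,D\beta_i=o(\beta_i^2),\qquad(1+|\alpha_i|)R=o(\beta_i).$$

It follows that $\pi=O(h|G|)$ and $D\pi=o(|G|)$, and so $Dz_i=O(\sqrt\Theta)+o(|G|)$. Likewise $\Xi=O(h|G|^2+\Theta)$ and $D\Xi=o(|G|^2)+O(\Theta)$. Now use

$$DE_S=\sum_i\left(\tfrac12z_i^2D\alpha_i+z_iD\beta_i+G_iDz_i\right)+D\Xi,\qquad DG_i=z_iD\alpha_i+\alpha_iDz_i+D\beta_i.$$

For an active face we obtain

$$\begin{aligned}|E_S|&\le C(R+h|G|)|G|+C\Theta,\\ |DE_S|&\le o(|G|^2)+C\sqrt\Theta\,|G|+C\Theta,\\ |dG/dt|&\le o(|G|)+C\sqrt\Theta.\end{aligned} \tag{23}$$

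The functions concerned are continuous selections of finitely many smooth ones, so the derivative bounds hold almost everywhere and can be integrated. The last one gives $\max|G|\le2|G(k+1)|+C\sqrt\Theta$. By (13), on passing to the next step at $t=k+1$, every $E_S$ makes a nonnegative jump of at least $h(g^2/80-C\Theta)$.

Put $Y=(R+hg)g+R^2$. We claim that $E_S$ satisfies (19) at any late step during which it is at some time $O(Y)$. The closed sets where the faces are active cover $[k,k+1]$. So any two such faces are joined by a chain in which neighbors are simultaneously active. Each difference $\Delta=E_S-E_{S'}$ is either $O(R^2)$ or, by Lemma 6, constant on $[k,k+1]$ up to a factor $1+o(1)$. By (23), therefore, $\Delta=O(Y)$ for every $S'$ that is active during the step.

If $\Delta$ is zero or has a small scale, then $D\Delta=O(\Theta)$. If it has a moderate scale $\omega$, then $\hat\omega^2=O(Y)$ and $R+hg=o(\bar\omega)$ imply

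$$\gamma_\omega^3\hat\omega=o(g),\qquad D\Delta=O(\gamma_\omega\hat\omega^2)=o(g^2). \tag{24}$$

Thus $E_S$ loses at most $h(g^2/160+C\Theta)$ before its jump, which proves the claim.

Group the recurrent faces into classes within which the level differences are zero or small, and order the classes by level. Let $S,S'$ represent neighboring classes, with difference $\Delta$. Suppose that $E_S+E_{S'}$ is nonnegative at the start of a late step and negative at the start of the next. Since the jump is nonnegative, the sum vanishes during the step. At that time $|E_{S''}|\ge|\Delta|/3$ for all recurrent $S''$, including an active one. Hence $\Delta$, $E_S$ and $E_{S'}$ are $O(Y)$ there. By the claim and (24), both $E_S$ and $E_{S'}$ increase over the step, a contradiction.

So each of these sums is eventually nonnegative or eventually negative at the starts of steps. Consequently one face $S_*$ eventually satisfies $|E_{S_*}(k)|\le|E_S(k)|+O(R^2/K)$ for all recurrent $S$. Put $E_k=E_{S_*}(k)$. Then (23) gives (21), and the claim gives (19).

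Call a step slow if a face active at $t=k$ has $J=\emptyset$ and lies in the class of $S_*$. For such a step (18) and (16) give (22) and (20), the $v_i$ being $0$ and the constants in (16). Every other step is fast by (17) or (24). At a fast step $R=o(g)$, so (20) follows from (21). $\square$

Say that $r$ *outgrows* a monomial $\omega$ if there is a standard $a$ such that every late $k$ admits a $k'$ with

$$1\le\tau(k')-\tau(k)\le a,\qquad r_{k'}/\omega(k')>r_k/\omega(k).$$

Say that $r$ *lags* $\omega$ if the same holds with $1\le\tau(k)-\tau(k')\le a$. If $\omega/\omega'$ is eventually nondecreasing, $r$ cannot both outgrow $\omega$ and lag $\omega'$. To see this, maximize $r/\omega'$ over a late interval of $\tau$-length $3a$. Let $\mu^\uparrow$ and $\mu^\downarrow$ be the nearest nodes strictly above and below $\mu$, when they exist.

**Lemma 8** ***(Growth alternative)*** *There is a standard $\varepsilon\in(0,1)$, the same for all weights, with the following property. For each weight $\mu$ and all sufficiently large $K$, either $\mu^\uparrow$ exists and $r$ outgrows $\mu^{1-\varepsilon}(\mu^\uparrow)^\varepsilon$, or $\mu^\downarrow$ exists and $r$ lags $\mu^{1-\varepsilon}(\mu^\downarrow)^\varepsilon$.*

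**Proof** Choose a small standard $\kappa>0$, and then $K$ large. Note that $|R_{k+1}-R_k|\le h_kg_k$. If $g_k\ge1280\kappa R_k$, then (19) gives

$$E_{k+1}-E_k\ge h_kg_k^2/320, \tag{25}$$

and both $E_k\pm\kappa R_k^2$ increase. Otherwise (20) gives $|E_k|<\kappa R_k^2/4$, and (19) gives $E_{k+1}>-\kappa R_{k+1}^2$. So each of the properties $E_k\ge\kappa R_k^2$ and $E_k>-\kappa R_k^2$ passes from a late $k$ to $k+1$. One of the following therefore holds eventually:

$$\text{(A)}\ \ |E_k|<\kappa R_k^2,\qquad\text{(B)}\ \ E_k\ge\kappa R_k^2,\qquad\text{(C)}\ \ E_k\le-\kappa R_k^2.$$

*Case (A) is impossible.* Take a late $k_0$ beyond which $\eta\le1/K$, and multiply $\mu$ by a constant so that $R_{k_0}=1$. Suppose that $R_k\le2$ for $k_0\le k<k'$. For these $k$ put $b_k=\sqrt{4\eta(k)}+\sqrt{2\theta(k)}$, and put $b_{k'}=b_{k'-1}$. Then $\Theta_k\le b_k^2$ for $k<k'$. By Lemma 2(a), both $\sum h_kb_k$ and the total variation of $b_k$ are at most $CK^{-1/2}$. Define

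$$\Psi_k=\sum_i\int_0^{E_k-v_i}\frac{ds}{\sqrt{|s|+b_k^2}}.$$

Each integral is increasing and $(1/b_k)$-Lipschitz in $E_k$, is $2$-Lipschitz in $b_k$, and has modulus at most $2|E_k-v_i|^{1/2}$. Using (19), and (20) for the nearest $v_i$, we get

$$\Psi_{k+1}-\Psi_k\ge ch_kg_k-Ch_kb_k-C|b_{k+1}-b_k|.$$

Hence

$$\sum_{k_0\le k<k'}h_kg_k\le C(\kappa^{1/2}+K^{-1/2})(1+R_{k'}).$$

Since $R_{k'}\le1+\sum h_kg_k$, the sum is at most $1/2$. By induction this holds for all $k'\in\Omega$. Therefore $W^k$ converges along each parity, and $\lim R_k\ge1/2$. Because $w\ne o(\phi)$, one of the two limits of $w^k/\mu(k)$ is nonzero.

The sums of $h_k$ are unbounded, so $g_k\to0$ along some cofinal sequence. These steps are slow, and we may assume that they share one face. Some pair $j\ge1$ of $Z^k$ does not tend to $0$ along this sequence. If it has a resonant coordinate, then $\sigma_j^t/\mu$ is flat. If not, its coordinates $z_i$ tend to $0$ by (22), since the bounded nonflat monomial $\theta$ tends to $0$. Then some mode divided by $\mu$ is bounded and does not tend to $0$, so its order is a flat multiple of $\mu$. Either way $\mu$ is asymptotic to a member of $\mathcal E$. So is some coordinate of $w^k$ along one parity, contrary to the choice of $e^0,e^1$.

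*In cases (B) and (C), fast steps are rare.* Here (25) holds at every late step, and error terms $O(R_k^2/K)$ can be absorbed into $|E_k|$. By (25), for any number $R>0$,

$$|E_k|\le Rg_k\ \text{ and }\ h_k|E_k|\le R^2\quad\Longrightarrow\quad\frac1{E_k}-\frac1{E_{k+1}}\ge\frac{ch_k}{R^2}. \tag{26}$$

By (22) we may take $R=CR_k$ at a slow step. By (21), for any moderate $\omega$, we may take $R=o(\bar\omega)$ at every step. On an interval of $\tau$-length $1/\gamma_\omega$, both $\hat\omega$ and $\gamma_\omega$ vary by bounded factors. Sum (26) over such an interval, following $k$ in case (B) and preceding $k$ in case (C). This gives $E_k=o(\hat\omega^2/\gamma_\omega)$. A step with $g_k\ge c\hat\omega$ raises $E$ by at least $ch_k\hat\omega^2$, so such steps form a fraction $o(1)$ of the interval. Hence fast steps form a fraction $o(1)$ of every late interval of $\tau$-length $1$.

*The rate in case (B).* We show that $\mu^\uparrow$ exists and that, with $\ell=D\log(\mu^\uparrow/\mu)$,

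$$\log(E_{k'}/E_k)\ge c_1\int_{\tau(k)}^{\tau(k')}\ell\,d\tau\qquad\text{when }\tau(k')-\tau(k)\ge1, \tag{27}$$

where $c_1$ does not depend on $\mu$. Let $\Gamma=\nu(\mu^\uparrow/\mu)$.

Suppose that $\Gamma$ is finite. By the definition of a weight, it is at most the largest finite difference in $\mathcal N$. Every positive nonresonant $\alpha_i$ is then at least $c\ell$, with $c$ independent of $\mu$. At a slow step (22) and (25) give $E_{k+1}\ge(1+ch_k\ell)E_k$. Since $h_k\ell$ is bounded, and $\ell$ varies by a bounded factor on unit intervals of $\tau$, (27) follows.

Suppose that $\Gamma$ is infinite, or that $\mu^\uparrow$ does not exist. By the definition of $\mathcal N$, each $\nu\in\mathcal N_0$ satisfies $\nu-\nu(\mu)\le1-D_0$ or, if $\mu^\uparrow$ exists, $\nu-\nu(\mu)\ge\Gamma/2$. So all $|\alpha_i|\asymp|t|$, and at slow steps

$$E_k\le C|k|R_k^2,\qquad E_{k+1}-E_k\ge c|k|R_k^2,$$

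with constants depending only on $n$. For $i<j$ in a run of $2p$ slow steps we therefore have $R_j\ge cR_i$ and $E_{j+1}/E_i\ge cR_j^2/R_i^2$.

From every second step of the run, choose the index of the larger half of $Z^k$, and apply Lemma 4. We find steps $i<j$ with $R_j/R_i\asymp e^{(\nu-\nu(\mu))l}$, for some $\nu\in\mathcal N_0$ and some integer $l\ge1$. For $D_0$ large, the inequality $R_j\ge cR_i$ excludes $\nu-\nu(\mu)\le1-D_0$. Thus $\mu^\uparrow$ exists, and each run multiplies $E$ by at least $e^{\Gamma/2}$. Fast steps are rare and $h_k\ell\sim\Gamma$, so (27) follows again.

Now fix a late $k$ and take $k'$ at a large standard $\tau$-distance beyond it. Sum (26) over the slow steps of the next unit interval of $\tau$. Some index $k''$ in that interval, or immediately after it, has $|W^{k''}|^2\ge cE_{k'}$. On the other hand $E_k\ge\kappa|W^k|^2$. The function $\ell$ is asymptotic to a constant or to a constant multiple of $|t|$, so extending the integral in (27) to $k''$ multiplies it by at most $4$. The integral can be made large enough to absorb $c$ and $\kappa$. Hence $r$ outgrows $\mu^{1-\varepsilon}(\mu^\uparrow)^\varepsilon$ for $\varepsilon\le c_1/16$.

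*The rate in case (C).* Use $\ell=D\log(\mu/\mu^\downarrow)$ and the negative $\alpha_i$. For a finite gap, a slow step gives $|E_{k+1}|\le(1-ch_k\ell)|E_k|$. Otherwise $|E_k|\asymp|k|R_k^2$ at slow steps, so $R_j\le CR_i$ within a run. Lemma 4 then shows that $\mu^\downarrow$ exists and that each run divides $|E|$ by at least $e^{\nu(\mu/\mu^\downarrow)/2}$. The preceding paragraph, with $k'$ and $k''$ before $k$, shows that $r$ lags $\mu^{1-\varepsilon}(\mu^\downarrow)^\varepsilon$. $\square$

These lemmas yield the main result.

**Theorem 1** ***(Period two with a data-independent bound)*** *For all $n,m$ there is an integer $N(n,m)$ such that the following hold for every problem (2), every symmetric positive definite $B$ and every sequence (3).*

*(a) $\mathcal A(x^{k+2})=\mathcal A(x^k)$ for all but at most $N$ values of $k$.*

*(b) For each affine function $f$ on $R^{2n}$, the numbers $f(x^k,x^{k+1})$ and $f(x^{k+2},x^{k+3})$ have the same sign ($+$, $0$ or $-$) for all but at most $N$ values of $k$.*

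*(c) If $B-M$ is positive semidefinite, then $\mathcal A(x^{k+1})=\mathcal A(x^k)$ for all but at most $N$ values of $k$.*

**Proof** If one of the assertions fails, take a sequence of instances whose numbers of exceptional indices tend to infinity. In the resulting hyperreal instance let $k_i$ be the $i$th exceptional index. Exceptional indices are then cofinal in $\Omega$.

Suppose that $w$ is not eventually zero. Take the finitely many weights whose interpolation parameter is a multiple of $1/l$, where $l$ is a standard integer with $1/l\le\varepsilon$. Fix a $K$ large enough for all of them. Call a weight *low* if the first alternative of Lemma 8 holds, and *high* otherwise.

The first weight is low. For if it were high, there would be a node below it, whose exponent lies outside $\mathcal N_*$. So the trap $(\omega_*,\Gamma_*)$ would exist, and $r$ would lag a monomial of exponent at most $\nu(\omega_*)-c\Gamma_*$. Within a standard $\tau$-distance of every late $k$, the ratio $r/\omega_*$ would then be larger by a factor $e^{c\Gamma_*|k|}$. This is impossible, since that ratio is cofinally at least $c\langle\Gamma_*\rangle^{-4}$ and is $o(\langle\Gamma_*\rangle^4)$. In the same way the last weight is high.

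Hence there are neighboring nodes $\mu_1\prec\mu_2$ with a low weight at some parameter $s$ and a high one at $s'=s+1/l$. Along the family $\mu_1^{1-s}\mu_2^s$, the sequence $r$ outgrows the member with parameter $s+\varepsilon(1-s)$ and lags the member with parameter $(1-\varepsilon)s'$. The first parameter is at least the second, a contradiction.

Thus $x^k=e^{k\bmod2}(k)$ eventually. By Lemma 2(b), every affine function of $(x^k,x^{k+1})$ eventually has constant sign along each parity. This proves (a) and (b).

For (c), note that for each $i$ some cell contains $(e^i(t),e^{1-i}(t+1))$ cofinally, and hence for all late $t$. Put $y=e^0-e^1$. Monotonicity of $\partial u$ gives $|y_+|^2\le-y_+^TLy$. Here $L$ is positive semidefinite, and each coordinate of $L^{1/2}y$ eventually has constant sign. So the right side is nonpositive and $e^0=e^1$. The active set is then eventually constant. $\square$

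Formula (1) and the rates sought in [13] now follow for symmetric splittings. Such a splitting is *regular* if $2B-M$ is positive definite.

**Theorem 2** ***(Exact iterates and rates for possibly unsolvable programs)*** *The indices of any sequence (3) can be divided into intervals, bounded in number by a function of $n$ and $m$, on each of which the iterates of each parity have the form (1) with at most $n$ positive $\lambda_j$. If (2) is a quadratic program with linear term $q$ and the splitting is regular, then for some $\rho<1$ one of the following holds as $k\to\infty$ in the ordinary sense:*

*(i) $x^k=\bar x+O(\rho^k)$, where $\bar x$ is a stationary point;*

*(ii) $x^k=\bar x+kv+O(\rho^k)$, where $\bar x+kv\in X$ for large $k$, $v^TMv=0$ and $v^T(M\bar x+q)<0$;*

*(iii) $x^k=\lambda^k(v+O(\rho^k))$, where $\lambda>1$, $Av\le0$ and $v^TMv<0$.*

**Proof** Let $B=I$. While the active sets alternate between $\mathcal I$ and $\mathcal J$, possibly equal, the map $x^k\mapsto x^{k+2}$ is affine on the hull of $F_{\mathcal I}$. Its linear part is $\Pi_{\mathcal I}L\Pi_{\mathcal J}L\Pi_{\mathcal I}$, where $\Pi_{\mathcal I}$ is the orthogonal projector onto the subspace parallel to $F_{\mathcal I}$. This matrix is symmetric positive semidefinite. Diagonalize it, and treat the first two indices of each stretch separately. Theorem 1(a) then gives the first assertion.

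In the regular case $I+L$ is positive definite, and $x^{k+1}$ is the projection of $Lx^k-q$ on $X$. Suppose that the iterates are unbounded, and divide them by the fastest growing term in their final formulas. That term is $\lambda^k$ with $\lambda>1$, or else it is $k$ and we put $\lambda=1$. The quotients have limits $v^0,v^1$ along the two parities, not both zero, and $\lambda v^{1-i}$ is the projection of $Lv^i$ on the cone $\{v\mid Av\le0\}$. Firm nonexpansiveness gives $\lambda|y|^2\le-y^TLy$ for $y=v^0-v^1$. So $v^0=v^1=:v$, and $v^TMv=(1-\lambda)|v|^2$. For $\lambda>1$ this is (iii).

In the remaining cases $x^k=\bar x^{k\bmod2}+kv+O(\rho^k)$ with $v^TLv=|v|^2$, where $v=0$ if the iterates are bounded. The steps tend to $v\pm y$, where now $y=\bar x^1-\bar x^0$. Firm nonexpansiveness gives $|v\mp y|^2\le(v\mp y)^TL(v\pm y)$. Adding the two inequalities yields $|y|^2\le-y^TLy$, so $y=0$. If $v=0$, the limit is a fixed point of (3) and (i) holds. Otherwise the objective decreases at each step by at least $\frac12v^T(I+L)v+o(1)$, which gives $v^T(M\bar x+q)<0$. Feasibility of $\bar x+kv$ for large $k$ follows row by row from that of $x^k$. $\square$

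Since Theorem 1 puts no restriction on $B-M$, it also covers methods that alternate between two blocks, including two classical methods for possibly inconsistent inequalities.

**Theorem 3** ***(Two-block methods)*** *For each of the following methods, the number of changes of the active set of either block, or of either polyhedron, is bounded by a function of $n$ and $m$:*

*(a) alternating exact minimization of (2) over $x_1$ and $x_2$, where $u=u_1(x_1)+u_2(x_2)$ and the two diagonal blocks of $M$ are positive definite;*

*(b) alternating projections, and Dykstra's method, for two nonempty polyhedra in $R^n$ with at most $m$ inequalities each, whether or not they intersect.*

**Proof** (a) Let $B$ be the block diagonal part of $M$. Then $x_2^0,x_1^1,x_2^2,\ldots$ in (3) is the alternating sequence, and Theorem 1 applies.

(b) Alternating projections are the case $\frac12|x_1-x_2|^2$ of (a). Dykstra's method started at $a$ is alternating minimization of $\frac12|a-x_1-x_2|^2+u_1(x_1)+u_2(x_2)$, where the $u_i$ are the support functions of the polyhedra [3]. These are polyhedral, with descriptions of size bounded in terms of $n$ and $m$. Dykstra's iterates are the successive values of $a-x_1-x_2$, which are affine in two consecutive iterates of (3). So Theorem 1(b) applies to each inequality. $\square$

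Three examples on the nonnegative orthant mark the limits of these results. First, period two does occur. Take $q=0$, $B=I$, $M=\begin{pmatrix}1&-\epsilon\\-\epsilon&1\end{pmatrix}$ with any $\epsilon>0$, and $x^0=(1,0)$. The support of $x^k$ alternates forever.

Second, Theorem 3(a) fails for three blocks, and Theorem 1 fails for nonsymmetric $B$. Let $\epsilon=1/5$ and $M=I-\epsilon T$, where $T$ is the symmetric $4\times4$ matrix with $T_{12}=T_{23}=T_{34}=1$, $T_{13}=-1$, and no other nonzero entries on or above the diagonal. Then $M$ is positive definite. Put $\bar x=(1,1,1,0)$ and $q=-M\bar x$, and minimize cyclically over the blocks $\{1,4\},\{2\},\{3\}$. Start near $\bar x$ with $x_3\ne1$. By diagonal dominance the first three variables stay positive. With $y_k=x_3^k-1$ we have $x_4^{k+1}=\epsilon\max\{y_k,0\}$ and

$$y_{k+2}=(3\epsilon^2-\epsilon^3)y_{k+1}+\epsilon^2\max\{y_{k+1},0\}-\epsilon^3y_k-\epsilon^4\max\{y_k,0\}.$$

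This recurrence is invertible, and its linear forms for nonnegative and for nonpositive sequences both have nonreal roots. So $y_k$ takes both signs infinitely often. Whenever $y_k>0\ge y_{k+1}$ we have $y_{k+2}<0$. The active set therefore never settles into period one or two.

Third, $N(n,n)\ge2^{n-2}$ for $n\ge2$, much as in parametric linear programming [15]. Put $s_1=x_1$ and $s_i=2s_{i-1}-4x_i$, and iterate from $0$ by

$$x_1^{k+1}=x_1^k+\epsilon,\qquad x_i^{k+1}=\max\{s_{i-1}(x^k)-\tfrac12,\ 0\}\quad(i\ge2).$$

Up to $O(\epsilon)$, $s_i$ is the $(i-1)$st iterate of the tent map at $x_1$. For small $\epsilon$, as $x_1$ crosses $[0,1]$, the number $s_{n-1}-\frac12$ thus makes at least $2^{n-2}$ strict sign changes along the even iterates. The iteration matrix $T$ is lower triangular. Inserting $a^{2(i-j)}T_{ij}$ in position $(j,i)$ for $i>j$ preserves these finitely many sign changes when $a>0$ is small. In the variables $a^ix_i$ the new matrix is symmetric, so the iteration is of the form (3).

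The compactness argument leaves the size of $N$ undetermined, and it would be interesting to know whether a singly exponential bound holds. Theorem 1 limits the number of changes and says nothing about the time of the last one. That time, like the rates in Theorem 2, depends on the data.
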